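# Minimum Congestion Mapping with Unknown Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cloud provider must map each arriving workload, a graph of communicating processes, into its physical network while keeping node and link congestion low. Bansal, Lee, Nagarajan and Zafer gave competitive algorithms for special classes of workloads that announce their durations. We determine the optimal competitive ratio when workloads are arbitrary graphs, durations are unknown, and no process may migrate. Suppose that routing is splittable, weights are integers, and the network and each workload have size (nodes plus total weight) at most $N$. Then the optimal ratio is
$$N^{(1+o(1))/\log^* N}.$$
A deterministic polynomial time algorithm attains it. The lower bound holds for randomized algorithms, even on trees and even on unweighted graphs of bounded degree.

Both bounds come from a regularity theorem for graph embeddings. For fixed $\epsilon$ and large $N$, the workloads of size at most $N$ fall into a *constant* number of classes, such that members of a class map into one another with congestion $N^\epsilon$. The number of classes needed is a tower of height about $1/\epsilon$.

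For unsplittable routing, with no bound on running time, the optimal ratio is the same as above for tree workloads. It is at most polylogarithmic for uniform complete graphs, and $N^{\Omega(1)}$ for arbitrary weighted workloads.

## 1 Introduction

The physical network of a cloud, called the *substrate*, consists of servers and links with limited capacities. A *workload* is a graph whose nodes need processing and whose edges need bandwidth. Serving it means placing its nodes on servers and routing its edges. In the online GraphMap problem of Bansal, Lee, Nagarajan and Zafer [6], workloads come and go, and each is mapped irrevocably when it arrives. The goal is to minimize the largest congestion that ever occurs.

The online algorithms of [6] require each workload to declare how long it will stay. A tenant who rents resources until further notice makes no such declaration. In classical load balancing, the cost of not knowing durations depends sharply on the model:

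- *Related machines.* If any job can run on any machine, and machines differ only in speed, the competitive ratio is constant [4]. This is GraphMap with single-process workloads.

- *Restricted assignment.* If each job names the machines that may run it, the ratio on $m$ machines is $\Theta(\sqrt m)$ [3, 4]. For unrelated machines it is nearly linear [1].

It is not evident which of these GraphMap resembles. A workload names no servers, and any process may go anywhere. But its *shape* may suit some parts of the substrate and not others. The question is how many different placement restrictions shapes can express.

We show that, up to a factor $N^\epsilon$ in congestion, there are only finitely many shapes. We count them accurately enough to find the competitive ratio, including the leading constant in its exponent.

### 1.1 Model

**Mappings.** The substrate $G=(V,E)$ has positive integer edge capacities $c_e$ and nonnegative integer node capacities $u_v$, not all zero. A workload $H=(W,F)$ has positive integer processing demands $g$ and traffic demands $b$. Both graphs are undirected and connected. Demands and capacities are both called *weights*, so a workload can also serve as a substrate. The *size* of a graph is its number of nodes plus its total weight. The substrate and each workload have size at most $N$, which the algorithm knows. A graph is *unweighted* if all its weights are one.

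A mapping assigns each process to a node, and routes each traffic demand between the images of its ends. The routing is *splittable* if a demand may use a flow, and *unsplittable* if it must use one path. The two models coincide on tree substrates. **Routing is splittable unless stated otherwise.** The *congestion* is the maximum ratio of load to capacity over nodes and edges, where $0/0=0$.

We write $H\to_\rho G$ if some mapping has congestion at most $\rho$. In either model mappings compose: $H\to_\rho A$ and $A\to_{\rho'}G$ imply $H\to_{\rho\rho'}G$. We write $M\cdot A$ for $M$ disjoint copies of $A$. Auxiliary graphs in the proofs may have zero weights.

**The online problem.** Any number of workloads may arrive. Each is mapped on arrival and stays in place until it leaves. The algorithm learns of a departure only when it happens. Its cost is the maximum congestion over time, and $\mathsf{Opt}$ is the least cost achievable offline. Our lower bounds concern expected cost against an oblivious adversary, and do not restrict running time.

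Logarithms are base two, and $\log^{(d)}$ and $\exp^{(d)}$ are the $d$-fold iterates of $\log x$ and $2^x$. Let $\mathrm{tow}(i)=\exp^{(i)}(1)$, and let $\log^*N$ be the least $i$ with $\mathrm{tow}(i)\ge N$. We assume throughout that $N$ is sufficiently large.

### 1.2 Our Results and Techniques

**Theorem 1.1** *For online* GraphMap *with arbitrary workloads, unknown durations and splittable routing:*

- *There is a deterministic $N^{(1+o(1))/\log^*N}$-competitive algorithm. Its time per arrival is polynomial in $N$ and the number of workloads so far.*
- *Every randomized algorithm has competitive ratio at least $N^{(1-o(1))/\log^*N}$. This holds when all graphs are weighted trees, and also when all are unweighted and of bounded degree.*

This ratio is eventually below every fixed power of $N$, yet above $N^{1/\log^{(d)}N}$ for every fixed $d$. It is explained by the following structural result.

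**Theorem 1.2** *Let $K(\epsilon,N)$ be the least number of classes in a partition of the workloads of size at most $N$ such that $H\to_{N^\epsilon}H'$ whenever $H$ and $H'$ share a class. For every small $\epsilon>0$ and all $N\ge N_0(\epsilon)$,*
$$\mathrm{tow}\big(1/\epsilon-O(1)\big)\;\le\;K(\epsilon,N)\;\le\;\mathrm{tow}\big(1/\epsilon+\log^*(1/\epsilon)+O(1)\big).$$
*Both bounds also hold for unweighted graphs of bounded degree with unsplittable routing.*

Thus a label of $O_\epsilon(1)$ bits per graph determines, within a factor $N^{2\epsilon}$, the congestion of embedding any such graph in any other. As in Szemerédi's regularity lemma, a bounded description exists and must be of tower type [12]. Here the statement is meaningful for sparse graphs as well.

Our last result concerns unsplittable routing, the main model of [6]. It includes the two workload classes studied there.

**Theorem 1.3** *With unknown durations, unsplittable routing and no bound on running time, the optimal competitive ratio is:*

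1. *$O(\log^4N)$ for complete graphs with uniform demands.*
2. *Between $N^{\Omega(1/\log^{(d)}N)}$ and $N^{O(1/(\log^{(d)}N)^{1/5})}$ for trees of fixed depth $d$. For stars it is at least $2^{\Omega(\sqrt{\log N})}$.*
3. *$N^{(1+o(1))/\log^*N}$ for arbitrary trees.*
4. *$N^{\Omega(1)}$ for arbitrary weighted graphs.*

*The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.*

By part 2, each additional level of depth makes the problem strictly harder. By part 4, the routing assumption in Theorem 1.1 is necessary.

Our algorithm replaces each workload by one of a few *templates*, and reserves reusable slots for each template (Section 2). To find the template, we approximate the workload by a tree of depth $k$, losing a factor of about $N^{1/k}$, and then round the weights and degrees of that tree (Section 3). The number of templates is a tower of height about $k$, so we can afford $k\approx\log^*N$. Templates are symmetric enough to be packed into the substrate by dynamic programming (Section 4).

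For the lower bounds, we build trees in which each new level costs one more factor $R$ in weight, and exponentiates the number of shapes that are incompatible up to congestion $R/2$. These shapes simulate restricted assignment (Section 5). Theorem 1.3 is proved in Section 6.

### 1.3 Related Work

Bansal et al. [6] reduce the problem with known durations to mapping a single workload. The reduction loses $O(\log nD)$, where $n=|V|$ and $D$ is the ratio of longest to shortest duration. They obtain polylogarithmic guarantees for constant-depth trees and uniform complete graphs. Related offline work treats tree substrates [8], parameterized algorithms [18], and dynamic programs with packing constraints [5]. Even et al. [9] study online admission of virtual networks to maximize benefit. For virtual circuits, unknown durations can be handled by allowing rerouting [2]. We know of no earlier subpolynomial guarantee for arbitrary workloads with unknown durations and no migration, and of no earlier form of Theorem 1.2.

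Several ingredients are borrowed. The tree in Section 3.1 is the expander hierarchy of Goranci, Räcke, Saranurak and Tan [11]. We reprove its cut property because we need the exact trade-off between depth and quality. We route using Räcke decompositions [16, 13]. Counting bounded-depth trees by recursive types, and encoding tower-many objects in such trees, are familiar from graph theory and logic [15, 10]. Our dynamic program extends the counting idea used for cliques in [6, 8]. The adversary in Section 5.2 follows known lower bounds for temporary jobs [3, 7]. What is new there is that the shapes of the workloads alone enforce the restrictions.

## 2 Online Framework

Let $B$ be a graph whose nodes are those of $G$, with the same capacities, and possibly further nodes of capacity zero. Later $B$ will be either $G$ or its Räcke tree. The following holds in both routing models.

**Theorem 2.1** *Suppose each workload $H$ is given a template $A(H)$, from a set of $K$ graphs each having total node weight in $[1,N]$, such that:*

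- *(T1) $H\to_\eta A(H)$.*
- *(T2) If $M$ workloads with template $A$ can be mapped together into $G$ with congestion $\lambda$, then $M\cdot A\to_{Q\lambda}B$.*
- *(T3) For each $A$ and $M$, we can map $M\cdot A$ into $B$ with at most $\gamma$ times the optimal congestion.*

*Then a deterministic online algorithm maps the workloads into $B$ with congestion $O(K\eta Q\gamma\log N)\cdot\mathsf{Opt}$.*

**Proof:** For each template $A$ we open *blocks* $0,1,2,\ldots$ as needed. Block $i$ is the mapping of $2^i\cdot A$ given by (T3), and each copy of $A$ in it is a *slot*. An arriving workload takes a free slot of its template, and is mapped through that slot using (T1). If no slot is free, the next block is opened first. A departing workload frees its slot.

Fix $A$, and let $\lambda_i$ be the optimal congestion of $2^i\cdot A$ in $B$. Let $I$ be the last block opened. When it was opened, $2^I$ workloads with template $A$ were present, counting the new one. So (T2) gives $\lambda_i\le\lambda_I\le Q\cdot\mathsf{Opt}$ for all $i\le I$.

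The total node capacity is at most $N$, so $\lambda_i\ge 2^i/N$. Placing everything on one node gives $\lambda_i\le 2^iN$. Hence the terms $\lambda_i$ with $i\le I-2\log N$ sum to at most $2\lambda_I$, and
$$\sum_{i\le I}\lambda_i=O(Q\log N)\cdot\mathsf{Opt}.$$
At any time, the workloads with template $A$ cause congestion at most $\eta\gamma\sum_i\lambda_i$. Summing over the templates proves the theorem. ■

The proof uses only the optimal congestion at single instants. The guarantee therefore holds even against an optimum that migrates workloads freely.

## 3 Templates for Arbitrary Workloads

We use two known results. The first is that, for any positive node weights $\nu$, the minimum of $b(X,\bar X)/\min\{\nu(X),\nu(\bar X)\}$ over all cuts can be approximated within a factor $\beta=O(\log N)$ in polynomial time [14]. The second is the Räcke decomposition.

**Theorem 3.1 ([13])** *Given $G$, one can compute in polynomial time a capacitated tree $T_G$ of depth $O(\log n)$ with leaf set $V$, and a unit flow in $G$ between each pair of nodes, such that:*

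- *Any traffic that is routable in $G$ is routable in $T_G$.*
- *Any traffic between leaves with congestion $\lambda$ in $T_G$ has congestion at most $q\lambda$ in $G$ when sent along these flows, where $q=O(\log^2n\log\log n)$.*

The leaves of $T_G$ keep their node capacities, and its other nodes get capacity zero. So $G\to_1T_G$. Conversely, processes have positive demands, so a mapping of workloads into $T_G$ with finite congestion puts them on leaves. The fixed flows convert it, online, into a mapping into $G$ at the loss of a factor $q$.

### 3.1 Reduction to Shallow Trees

**Lemma 3.1** *Given a workload $H$ and $1\le k\le\log N$, one can compute in polynomial time a rooted tree $S$ of depth $k$ with the following properties. Its leaves are the processes of $H$, with their demands, and its other nodes have weight zero. Its weights and numbers of children are integers of value at most $N$. Moreover:*

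*(a) $H\to_1S$.*

*(b) Every mapping of $H$ into any tree $T$ extends to a mapping of $S$ that multiplies each edge load by at most $Q=N^{1/k}(\log N)^{O(k)}$.*

**Proof:** Let $L=\lceil\log N\rceil$, $\psi=1/(4L)$ and $\phi=\psi N^{-1/k}$.

*One level.* Take a connected graph with total edge weight $m>0$. For a set of nodes $C$ and $v\in C$, define
$$\nu_C(v)=\phi\deg(v)+\psi\, b(v,\bar C),$$
where degrees are weighted and taken in the whole graph. Start with a single cluster. Split a cluster $C$ whenever the algorithm of [14] finds $X\subset C$ with $b(X,C\setminus X)<\min\{\nu_C(X),\nu_C(C\setminus X)\}$. At the end, every cluster satisfies
$$\min\{\nu_C(X),\nu_C(C\setminus X)\}\le\beta\cdot b(X,C\setminus X)\qquad\forall X\subseteq C.\tag{1}$$

Let $z$ be the final weight of edges between clusters, and $z(v)$ the part incident to $v$. Charge each split to the side with fewer nodes. A node $v$ is charged at most $L$ times, and at most $\phi\deg(v)+\psi z(v)$ each time. Thus $z\le2L\phi m+2L\psi z$, which gives $z\le mN^{-1/k}$.

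*The tree.* Let $H_0=H$. Obtain $H_{i+1}$ by clustering $H_i$, contracting the clusters and deleting loops. A one-node graph is its own cluster. Then $H_k$ has edge weight less than one, so it is a single node.

The nodes of $S$ at height $i$ are the nodes of $H_i$. Each is joined to its cluster by an edge whose weight is its degree in $H_i$. This is exactly the traffic of $H$ leaving its subtree, which proves (a).

*Cuts.* Write $\delta$ for the weight of a cut. We show that each $X\subseteq W$ extends to a set $Z$ of nodes of $S$ with $Z\cap W=X$ and $\delta_S(Z)\le Q\,\delta_H(X)$.

Set $X_0=X$. Given a set $X_i$ of nodes of $H_i$ and a cluster $C$, let $Y_C$ be whichever of $C\cap X_i$ and $C\setminus X_i$ has smaller $\nu_C$-weight. Put $C$ in $X_{i+1}$ if and only if $Y_C=C\setminus X_i$. Let $Z=\bigcup_iX_i$ and $\delta_i=\delta_{H_i}(X_i)$.

By (1), the edges of $S$ between heights $i$ and $i+1$ that are cut by $Z$ have weight $\sum_C\deg(Y_C)\le(\beta/\phi)\delta_i$. An edge cut by $X_{i+1}$ joins two clusters, and either is cut by $X_i$ or touches some $Y_C$. By (1), $b(Y_C,\bar C)$ is at most $\beta/\psi$ times the weight that $X_i$ cuts inside $C$. Hence $\delta_{i+1}\le(\beta/\psi)\delta_i$. Summing over $i$ gives the claim with $Q=k(4\beta L)^kN^{1/k}$.

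*Extension.* Let $Z(X)$ be an inclusion-minimal set among the minimum cuts of $S$ with $Z\cap W=X$. We use the standard inequalities
$$\delta(Z\cap Z')+\delta(Z\cup Z')\le\delta(Z)+\delta(Z'),$$
$$\delta(Z\setminus Z')+\delta(Z'\setminus Z)\le\delta(Z)+\delta(Z').$$
With minimality, the first shows that $X\subseteq X'$ implies $Z(X)\subseteq Z(X')$. The second shows that disjoint $X,X'$ have disjoint $Z(X),Z(X')$.

Root $T$. For each non-root node $x$, let $W_x$ be the set of processes mapped into the subtree of $x$. For a node $a$ of $S$, the nodes $x$ with $a\in Z(W_x)$ form a path descending from a child of the root. Map $a$ to the last node of this path, or to the root if the path is empty.

This extends the given mapping, and the preimage of the subtree of $x$ is $Z(W_x)$. So the edge above $x$ has load $\delta_S(Z(W_x))\le Q\,\delta_H(W_x)$, which proves (b). ■

### 3.2 Rounding a Shallow Tree

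Fix an integer $s\ge1$ and let $\theta=N^{1/s}$. *Round* an integer $a\in[\theta^j,\theta^{j+1})$ down to $\lceil\theta^j\rceil$, and leave zero unchanged. The integers in $[0,N]$ have at most $s+2$ rounded values.

Let $S$ be a rooted tree of depth at most $d$, whose weights and numbers of children are integers in $[0,N]$. The *type* of a node is defined bottom-up. It consists of:

- its rounded weight;
- the rounded weight of its parent edge (zero for the root);
- for each type, the rounded number of its children of that type.

The *template* of $S$ is the tree built recursively from the type of the root, using exactly these rounded values. The *kind* of a template node is the sequence of types on its path from the root. Nodes of one kind have the same weights, and the same number of children of each kind.

Define $K_0=(s+2)^2$ and $K_{i+1}=(s+2)^{2+K_i}$.

**Lemma 3.2** *There are at most $K_d\le\exp^{(d)}(4(s+2)^4)$ templates, each with at most $K_d$ kinds. The template $A$ of $S$ is a subtree of $S$ with no larger weights, and $S\to_\eta A$ for $\eta=(2\theta)^{d+1}$.*

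**Proof:** By induction, nodes of height at most $i$ have at most $K_i$ types. Their templates have at most $K_i$ kinds, because $1+K_i^2\le K_{i+1}$. Also $K_{i+1}\le2^{K_i^2}$, so $y_i=4K_i^2$ satisfies $y_{i+1}\le2^{y_i}$. This gives the bound on $K_d$.

All rounding is downward, so $A$ is a subtree of $S$ with no larger weights. To map $S$ into $A$, send root to root. When $v$ is sent to $a$, spread the children of $v$ of each type evenly over the children of $a$ of that type. Each receives at most $\lceil\theta\rceil\le2\theta$ of them. So every node and edge of $A$ has at most $(2\theta)^d$ preimages, each at most $\theta$ times as heavy. ■

Apply Lemma 3.2 to the tree of Lemma 3.1, with $d=k$ and $s=k^3$. Every workload $H$ now has a template $A(H)$, and
$$K_k\le\mathrm{tow}(k+\log^*k+O(1)),\quad \eta=(2N^{1/k^3})^{k+1},\quad Q=N^{1/k}(\log N)^{O(k)}.\tag{2}$$

Property (T1) follows by composition. Property (T2) holds with $B=T_G$: move the mapping of the $M$ workloads from $G$ to $T_G$, extend it by Lemma 3.1(b), and restrict each tree to its template.

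### 3.3 The Upper Bound in Theorem 1.2

Take $k=\lceil1/\epsilon\rceil+1$ and classify workloads by template. Suppose $A(H)=A(H')=A$. Then $H\to_\eta A$, and (T2) with substrate $H'$ gives $A\to_QT_{H'}$. By Theorem 3.1, $H\to_{q\eta Q}H'$. Now
$$q\eta Q=N^{(k^2+k+1)/k^3+o(1)}\qquad\text{and}\qquad\frac{k^2+k+1}{k^3}<\frac1{k-1}\le\epsilon.$$
For unweighted graphs, randomized rounding [17] gives single paths with congestion $O(q\eta Q+\log N)$. This is still below $N^\epsilon$. ■

## 4 Mapping Many Copies of a Template

Exhaustive search gives (T3) with $\gamma=1$. In this section we obtain polynomial time at a negligible loss.

**Theorem 4.1** *Let $A$ be a template of depth $k$ with at most $K$ kinds. Let $D$ be one more than the depth of $T_G$, and let $P=(D+1)^K$. In time $P\cdot\mathrm{poly}(N,M)$, one can map $M\cdot A$ into $T_G$ with at most $\gamma=2KP^{k+1}$ times the optimal congestion.*

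### 4.1 Algorithm

Hang from each node of $T_G$ a path of infinite-capacity edges that ends at depth $D$, and move the node's capacity to the new leaf. We may then assume that mappings use only these leaves. Write $c_x$ for the capacity of the edge above $x$.

Let $\Phi$ be the forest obtained from $M\cdot A$ by keeping $\lceil M/P\rceil$ of the roots, and $\lceil m/P\rceil$ of each node's $m$ children of each kind. Spreading nodes evenly, as in Lemma 3.2, gives
$$M\cdot A\to_{P^{k+1}}\Phi.\tag{3}$$

**Plans and pieces.** A *plan* assigns a number $j(p)\in\{0,\ldots,D\}$ to each non-root kind $p$. There are at most $P$ plans. Fix one.

For $0\le\ell\le D$, delete from $\Phi$ the parent edge of every node whose kind $p$ has $j(p)<\ell$. The resulting components are the *$\ell$-pieces*. The kind of a piece is the kind of its top node. By symmetry, all $\ell$-pieces of kind $p$ have:

- the same total weight $\partial_\ell(p)$ of incident deleted edges;
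- for $\ell<D$, the same number $r_\ell(p,p')$ of $(\ell+1)$-pieces of each kind $p'$;
- for $\ell=D$, the same total node weight $g(p)$.

For each $\ell$ and $p'$, at most one kind $p$ has $r_\ell(p,p')>0$.

An *arrangement* assigns every $\ell$-piece to a substrate node at depth $\ell$, so that the $(\ell+1)$-pieces inside it go to children of that node. It is *$\lambda$-feasible* if, for every node $x$ at depth $\ell$ and every kind $p$, the number $a$ of pieces of kind $p$ at $x$ satisfies
$$a\,\partial_\ell(p)\le\lambda c_x\ \ (\text{if }\ell\ge1),\qquad a\,g(p)\le\lambda u_x\ \ (\text{if }\ell=D).\tag{4}$$

**The dynamic program.** Working upward, let $f(x,p)$ be the largest integer $a\le|V(\Phi)|$ that satisfies (4) and, if $\ell<D$,
$$a\cdot r_\ell(p,p')\le\sum_{y\text{ child of }x}f(y,p')\qquad\forall p'.\tag{5}$$
By induction, a $\lambda$-feasible arrangement has at most $f(x,p)$ pieces of kind $p$ at $x$. Conversely, suppose the value at the root is at least $\lceil M/P\rceil$. Then (5) lets us distribute the pieces top-down, since different kinds $p$ never produce the same kind $p'$. So we can find a $\lambda$-feasible arrangement whenever one exists.

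The algorithm tries $\lambda=2^i/N$ for $i=0,1,\ldots$, each with all plans, until it finds an arrangement. It maps each node of $\Phi$ to the leaf of its $D$-piece, and composes this mapping with (3).

### 4.2 Analysis

Let $\lambda^*\in[1/N,MN]$ be the optimal congestion of $M\cdot A$.

**Claim 4.1** *Some plan has a $\lambda^*$-feasible arrangement.*

**Proof:** Take an optimal mapping. Label each non-root node by the depth of the lowest common ancestor of its image and its parent's image. We prune the forest bottom-up so that, below each processed node, the labels depend only on kinds.

Consider a node with $m$ children of kind $p$, all of them processed. Each child determines a function that assigns a label to $p$ and to each kind below $p$. There are at most $P$ such functions, so we can keep $\lceil m/P\rceil$ children with the same function. At the end, keep $\lceil M/P\rceil$ roots with the same function $j$. What remains is a copy of $\Phi$ in which every node of kind $p$ has label $j(p)$.

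Under plan $j$, the ends of an edge inside an $\ell$-piece are mapped below the same node at depth $\ell$. Assign the piece to this node $x$. A deleted edge incident to the piece has label less than $\ell$. So exactly one of its ends lies below $x$, and it loads the edge above $x$. Hence (4) holds with $\lambda=\lambda^*$. ■

**Proof:** (Theorem 4.1) By Claim 4.1, the algorithm stops with $\lambda\le2\lambda^*$. An edge of $\Phi$ that uses the edge above $x$ is a deleted edge incident to a piece at $x$. Summing (4) over kinds, $\Phi$ is mapped with congestion at most $K\lambda$. Now apply (3). ■

### 4.3 The Upper Bound in Theorem 1.1

Choose the largest $k$ for which $K_k\le\log\log N$, where $s=k^3$. By (2), $k=(1-o(1))\log^*N$. Since $D=O(\log N)$, we have $P=2^{O((\log\log N)^2)}$, so the running time is polynomial.

Apply Theorem 2.1 with $B=T_G$, and then Theorem 3.1. The competitive ratio is $O(qK_k\eta Q\gamma\log N)$. Here $Q=N^{(1+o(1))/k}$, and every other factor is $N^{o(1/k)}$. ■

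**A stateless variant.** Suppose a bound $\Lambda\ge\mathsf{Opt}$ is known. For each template, use only the largest block that has at most $N\Lambda$ slots and congestion at most $\gamma Q\Lambda$. By (T2), the number of workloads present with that template is less than twice the number of slots.

Let each workload pick a slot uniformly at random. It adds at most $\eta\gamma Q\Lambda$ to the congestion of any node or edge of $T_G$, and the expected total is at most $2K_k$ times this. By a Chernoff bound, the congestion at any fixed time is at most $N^{(1+o(1))/\log^*N}\Lambda$ with high probability. So placement can be done without looking at the other workloads.

## 5 Lower Bounds

### 5.1 Incompatible Trees

Fix integers $R\ge2$ and $h\ge1$, and an even integer $t\ge 2$. Let $\mathcal J_0=\{1,\ldots,t\}$. For $1\le i\le h$, let $\mathcal J_i$ be a family of subsets of $\mathcal J_{i-1}$, each containing exactly half of its elements. Write $m_i=|\mathcal J_i|$. Such families exist whenever each $m_{i-1}$ is even and $m_i\le2^{m_{i-1}/2}$.

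For each nonempty $J\subseteq\mathcal J_{i-1}$, define a tree $\Gamma_J$ of height $i$ whose root has weight one.

- If $i=1$, then for each $a\in J$ the root has a *bundle* of $R^{2(t-a)}$ leaves, each of weight $R^a$. The bundle has total weight $R^{2t-a}$.
- If $i>1$, the subtrees of the root are the trees $\Gamma_I$ for $I\in J$.

The edge above a node of height $i$ has weight $R^{h-i}$. Let $\Gamma_*$ be the tree for the whole set $\mathcal J_{h-1}$.

A *machine* is a copy of $\Gamma_*$ or of some $\Gamma_J$ with $J\in\mathcal J_h$. A *test substrate* consists of machines whose roots are joined by unit edges to a hub of capacity one.

**Lemma 5.1** *Let $J\in\mathcal J_i$ with $i\ge1$. Any mapping of $\Gamma_J$ into a test substrate with congestion below $R/2$ places it inside one subtree $\Gamma_{J'}$ of height $i$, and $J\subseteq J'$.*

**Proof:** Every edge of $\Gamma_J$ has demand at least $R^{h-i+1}$. So it cannot cross a substrate edge above a node of height $i$ or more, which has capacity at most $R^{h-i}$. Deleting those substrate edges leaves subtrees of height $i$ and isolated nodes of capacity one. Since $\Gamma_J$ has a process of demand at least $R$, it lies in one of the subtrees, say $\Gamma_{J'}$.

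Let $i=1$, and suppose that $a\in J\setminus J'$. The processes of bundle $a$ cannot use nodes of capacity at most $R^{a-1}$. The other nodes have total capacity at most $\sum_{a'>a}R^{2t-a'}\le2R^{2t-a-1}$. This forces congestion at least $R/2$, a contradiction.

Let $i>1$ and $I\in J$. By induction, $\Gamma_I$ lies in a subtree $\Gamma_{I'}$ with $I\subseteq I'$, and necessarily $I'\in J'$. Members of $\mathcal J_{i-1}$ have equal size, so $I=I'\in J'$. ■

**Lemma 5.2** *Suppose that $r$ workloads of the form $\Gamma_J$, $J\in\mathcal J_h$, lie in one machine, with total congestion $\rho<R/2$. Then $r\le4\rho$.*

**Proof:** Some element $I\in\mathcal J_{h-1}$ belongs to at least $r/2$ of the sets $J$. If $h>1$, Lemma 5.1 puts all the corresponding copies of $\Gamma_I$ in the machine's single copy of $\Gamma_I$. Thus $\rho\ge r/2$.

If $h=1$, then $I$ is a number $a$. At least $r/2$ bundles of weight $R^{2t-a}$ lie on nodes of capacity at least $R^a$. These nodes have total capacity at most $2R^{2t-a}$, so $\rho\ge r/4$. ■

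**The lower bound in Theorem 1.2.** Take $t=6$ and $m_i=2^{m_{i-1}/2}$, so that $m_h\ge\mathrm{tow}(h)$. For fixed $h$ and large $R$, the trees $\Gamma_J$ with $J\in\mathcal J_h$ have size at most $R^{h+C}$, where $C$ is an absolute integer constant. By Lemma 5.1, none maps into another with congestion below $R/2$.

Choose $h=\lfloor1/\epsilon\rfloor-C-1$ and $R=\lfloor N^{1/(h+C)}\rfloor$. Then $R/N^\epsilon\to\infty$, so these trees lie in distinct classes. Section 5.3 transfers this bound to unweighted graphs. ■

### 5.2 The Adversary

Take $m_h=R^2$. The substrate has $R$ *shared* machines $\Gamma_*$, and one *private* machine $\Gamma_J$ for each $J\in\mathcal J_h$.

There is one phase for each $J\in\mathcal J_h$. In it, $R$ copies of $\Gamma_J$ arrive. Then all of them leave except a uniformly random *survivor*, which stays to the end. An offline algorithm puts the survivor on its private machine and the other copies on distinct shared machines. So $\mathsf{Opt}\le1$.

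**Lemma 5.3** *Every online algorithm has expected cost at least $R/48$ on this input.*

**Proof:** Call a phase *costly* if at least $R/2$ of its workloads are placed in its private machine, or if its survivor is not placed there. The survivor is independent of these placements, so each phase is costly with probability at least $1/2$. Apply Markov's inequality to the number of other phases. With probability at least $1/3$, there are at least $R^2/4$ costly phases.

Suppose the algorithm's cost is below $R/16$. By Lemma 5.1, each workload lies in its own private machine or in a shared machine. By Lemma 5.2, each machine holds fewer than $R/4$ workloads at any time. So every costly phase leaves its survivor on a shared machine, and there are fewer than $R^2/4$ costly phases. Hence the cost is at least $R/16$ with probability at least $1/3$. ■

To set the parameters, let $m_{i-1}=2\lceil\log m_i\rceil$, and stop when $t=m_0\le6$. This takes $h\le\log^*R+O(1)$ steps, and $\prod_{i<h}m_i=O(R^2)$. The substrate has $R^{2t+O(1)}$ nodes and total node weight $R^{2t+O(1)}$. Its edge weights are at most $R^h$. So every graph in the instance has size at most
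$$R^{h+2t+O(1)}.\tag{6}$$
We can therefore take $R=\lfloor N^{1/(\log^*N+O(1))}\rfloor$. This proves the lower bound in Theorem 1.1 for trees.

### 5.3 Unweighted Graphs of Bounded Degree

Let $U$ be the largest weighted degree in the test substrate. Replace each node of weight $w$, in the substrate and in the workloads, by a *cell*. A cell is a bounded-degree graph on $Uw$ vertices whose edge expansion is at least an absolute constant $\zeta>0$. Replace each edge of weight $w$ by a matching of $w$ edges between the two cells.

The choice of $U$ allows all the matchings to be vertex-disjoint. We make these choices once for $\Gamma_*$ and reuse them for each $\Gamma_J$, so the offline solution remains valid. For $t\le6$, all sizes are still at most $R^{h+O(1)}$.

**Lemma 5.4** *A mapping of the new workloads into the new substrate with congestion $\rho$ yields, one workload at a time, a mapping of the original trees with congestion $O(\rho)$.*

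**Proof:** Regard each new vertex as mapped to the tree node whose cell contains its image. Send each original process to a *median* of its own cell. This is a tree node whose removal leaves at most half of the cell's vertices in each component.

Fix a substrate tree edge $e$. Call a vertex *stray* if $e$ separates it from the median of its cell. At most half of each cell is stray, and at most $\rho c_e$ workload edges cross $e$. By expansion, there are at most $\rho c_e/\zeta$ stray vertices in all. If an original edge crosses $e$, then each edge of its matching either crosses $e$ or has a stray end. So the load on $e$ is at most $(1+1/\zeta)\rho c_e$.

Now fix a tree node $x$. A vertex whose cell has median $x$ is either mapped into the cell of $x$, or is stray for an edge at $x$. There are at most $\rho Uu_x+\rho U/\zeta$ such vertices. Since $u_x\ge1$, the load on $x$ is at most $(1+1/\zeta)\rho u_x$. ■

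Both lower bounds therefore lose only a constant factor. This completes the proofs of Theorems 1.1 and 1.2.

## 6 Unsplittable Routing

We now prove Theorem 1.3. The upper bounds use Theorem 2.1 with $B=G$ and $\gamma=1$.

### 6.1 Complete Graphs and Trees

**Complete graphs.** Round the number of processes, the processing demand and the traffic demand down to powers of two. This gives $K=O(\log^3N)$ templates. The template is a subgraph of the workload, so $Q=1$. Sending at most two processes to each template node gives $\eta\le8$. This proves part 1.

**Trees of depth $d$.** Apply Lemma 3.2 directly, with $s=\lceil(\log^{(d)}N)^{1/5}\rceil$. Then $Q=1$ and $\eta=N^{O(1/s)}$. For $d=1$ we have $K_1\le2^{O(\log^{4/5}N)}$. For $d\ge2$,
$$K_d\le\exp^{(d)}\big(\tfrac12\log^{(d)}N\big)\le2^{\sqrt{\log N}}.$$
In both cases the ratio is $N^{O(1/s)}$.

For the lower bound, stop the recursion of Section 5.2 after $h=d$ steps. Then $t=O(\log^{(d)}R)$, and (6) permits $R=N^{\Omega(1/\log^{(d)}N)}$. When $d=1$ it permits $R=2^{\Omega(\sqrt{\log N})}$. This proves part 2.

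**Arbitrary trees.** Use the templates of Section 4.3. If $H$ is a tree, Lemma 3.1(b) with $T=H$ gives $A(H)\to_QH$. This mapping and the mapping $H\to_\eta A(H)$ both go into trees, so both are unsplittable. Hence (T1) and (T2) hold in the unsplittable model with $B=G$. The lower bound is that of Section 5.2. This proves part 3.

### 6.2 Arbitrary Weighted Workloads

Unsplittable routing distinguishes one heavy edge from many light ones. This lets a workload encode a string of bits using only a constant number of weight scales.

Take the stars $\Gamma_J$ with $t=4$ and $|J|=2$, and give all their edges weight $R^2$. Name five of them $\mathsf{start}$ and $(i,y)$ for $i,y\in\{0,1\}$. Fix $R^2$ distinct binary strings of length $2\lceil\log R\rceil$.

For each string $z$, the workload $H_z$ is a chain of stars. Position $0$ holds $\mathsf{start}$, and position $i\ge1$ holds $(i\bmod2,z_i)$. The roots of consecutive stars are joined by two sorts of link in alternation, beginning with a thick one:

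- A *thick link* is a single edge of weight $R$.
- A *wide link* consists of $R^2$ paths of two unit edges, through nodes of weight one.

Private machine $z$ is a copy of $H_z$. Each of the $R$ shared machines is the union of all the $H_z$, with their $\mathsf{start}$ stars identified. A hub of capacity one is joined by a unit edge to the root of each machine's $\mathsf{start}$ star. All sizes are $R^{O(1)}$.

**Claim 6.1** *An unsplittable mapping of $H_z$ with congestion below $R/2$ puts its $\mathsf{start}$ star inside that of a shared machine or that of private machine $z$.*

**Proof:** A star edge cannot use an edge of capacity at most $R$. By the bundle argument of Lemma 5.1, each star of $H_z$ therefore lies in a substrate star of the same name.

A thick link cannot use a unit edge, so its ends lie in stars connected by thick links only. The ends of a wide link cannot be separated by a thick link or a hub edge, since these are bridges of capacity at most $R$. So they lie in stars connected by wide links only.

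Consecutive stars of $H_z$ have different names. Hence star $1$ lies at position $1$ of some chain $z'$ in the machine that holds star $0$. Suppose star $i\ge1$ lies at position $i$ of that chain. The next sort of link connects this position only to position $i+1$, so star $i+1$ lies there. Comparing names gives $z'=z$. ■

Say that a workload is placed in the machine that holds its $\mathsf{start}$ star. While congestion is below $R/2$, placing $r$ workloads in one machine causes congestion at least $r$. The proof of Lemma 5.3 now applies unchanged, and gives a ratio of $\Omega(R)=N^{\Omega(1)}$. This proves part 4 and completes Theorem 1.3.

## 7 Concluding Remarks

We showed that the cost of not knowing durations is governed by the number of essentially different workload shapes, and we counted those shapes. Three points deserve mention.

- The size $N$ must account for weights. The substrate in Section 5.2 has only $n=R^{O(1)}$ nodes, so weights as large as $n^{O(\log^*n)}$ already force a ratio of $n^{\Omega(1)}$.

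- The upper bound of Theorem 1.1 is asymptotic, and is useful only for extremely large $N$. Theorem 2.1 has no such limitation. It gives a logarithmic ratio for any fixed catalogue of workloads.

- Two questions remain open. One is the exact power of $\log^{(d)}N$ in part 2 of Theorem 1.3. The other is how the ratio falls when each workload may be migrated a constant number of times.
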